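# The Worst-Case Cost of Conditioning a Model of Clonal Families on Lab Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

CloneBO designs antibodies by generating a clonal family whose predictive log-probabilities fit lab measurements. Its sampler exploits a special property of family models: placing measured sequences in the context tilts the prior exponentially in their fitness. We ask how much any sampler can gain from this property. For $N\ge3$ measurements with small Gaussian noise $\sigma$, we construct a random prior on which an exact draw from CloneBO's approximate posterior reveals the fittest sequence with probability $0.99$. Yet any algorithm that accesses this prior through the model needs $(1/\sigma)^{(1-o(1))(N-2)}$ model calls or further experiments to find that sequence, where $o(1)\to0$ as $\sigma\to0$. The bound needs no complexity assumption. It holds for a perfect model that accepts unlimited context and returns exact real probabilities. When the assay is calibrated and the measured sequences have bounded fitness ranges and are not rare, importance sampling of polynomially large families attains the same exponent as $N\to\infty$ and $\sigma\to0$. In this regime, no twisting or prompting scheme improves its worst-case exponent.

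## 1 Introduction

A clonal family is a set of related antibodies that evolved to bind one target. Amin et al. [1] train a language model on such families and read its predictive log-probabilities as fitness values. Their method, CloneBO, conditions this prior on lab measurements and uses the result to propose the next sequence to test.

Conditioning has two steps. The first replaces the latent fitness function by a family of $M$ sequences, and Amin et al. prove, under regularity conditions, that the error vanishes as $M\to\infty$. The second samples that family. Here they replace importance sampling by twisted sequential Monte Carlo (SMC), which fits their data better. Its cost for a given accuracy is not analyzed, and they list more scalable sampling as future work.

There is a reason to hope for a much faster general sampler. The likelihood is known, and it depends only on probabilities that the model itself reports. Since fitness is a log-probability, a prompt with $k_n$ copies of the $n$th measured sequence multiplies the prior by $\exp(\sum_n k_nF_n)$. The model therefore supplies exact lookahead for infinitely many linear rewards. One might combine a few of these to approximate the Gaussian likelihood.

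We show that in the worst case this saves only a lower-order term in the exponent. Section 2 reviews related work and Section 3 defines access to the model. Section 4 states the lower bound and the matching upper bound. Section 5 builds the hard prior and explains why exact, adaptive calls fail on it. Section 6 discusses limitations. The proofs are in Appendix A.

## 2 Related work

CloneBO combines martingale posteriors [2] with twisted SMC [3, 4]. Its convergence result concerns the target distribution. We study the cost of sampling that target.

Several query lower bounds are known for sampling tilted distributions. Zhu and Lu [5] prove bounds exponential in the horizon, Golowich et al. [6] bound the number of particles in myopic filters, and [7] determines the cost of exactly tilting a Gaussian measure. In these settings the reward is available through an oracle, and the prior need not give any access to it. In ours the likelihood is explicit, and prompts act directly on its arguments.

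The closest results concern diffusion models. Posterior sampling from noisy linear measurements is hard under cryptographic or complexity assumptions [8, 9]. Moitra, Risteski and Rohatgi [10] show that linear tilts are easy, while rank-one negative-definite quadratic tilts are hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We prove a separation between linear and quadratic tilts for exchangeable models. It is unconditional, holds for data drawn from the model, and has the sharp exponent at low noise. The oracles differ, so neither result implies the other. We know of no earlier lower bound for the oracle studied here.

The proof draws on several known ideas. Our pointwise bound for sparse exponential sums is a multivariate version of the leverage bounds in [11, 12, 13], proved with the classical rank bound for Hankel and Toeplitz matrices. To handle adaptivity we use the principle that privacy implies generalization [14], with a differential inequality for a trace exponential in the style of [15]. In our setting no noise is added to the answers, so the clones must hide one another. The upper bound is a standard importance sampling estimate [16, 17], included to show sharpness.

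## 3 Background

Sequences have length $L$, and two letters will suffice. A *clone* is a distribution $\theta$ on sequences, with fitness $F(X)=\log\theta(X)$. A family consists of independent draws from a clone $\theta\sim\Pi$. We take the prior $\Pi$ to be already conditioned on the starting candidate $X_0$.

For measured sequences $\hat X_{1:N}$, write $F_n=F(\hat X_n)$. We also write $F$ for the vector $F_{1:N}$. The data are
$$Y=F+\sigma\zeta,\qquad \theta\sim\Pi,\qquad \zeta\sim\mathcal N(0,I_N).$$
Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. We consider two likelihoods:
$$\ell(Y|F)=\prod_n\varphi_\sigma(Y_n-F_n)\qquad\text{and}\qquad \ell(Y|F)=\int_0^\infty\!\!\int_{\mathbb R}\prod_n\varphi_\sigma(Y_n-TF_n-C)\,dC\,dT .$$
We call the first *calibrated*. The second is the *marginal* likelihood of [1], with flat priors on the slope and offset. CloneBO's approximate posterior is
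$$\tilde p_M(X_{1:M}|Y)\propto p(X_{1:M})\,\ell(Y|F^M),\qquad F^M_n=\log p(\hat X_n|X_{1:M}).$$

A **model call** submits any finite list of sequences $X_{1:r}$ and a prefix $u$. It returns the exact real number
$$\int\theta(X_1)\cdots\theta(X_r)\,\theta([u])\,\Pi(d\theta),\tag{1}$$
where $[u]$ is the set of sequences beginning with $u$. A next-letter probability is a ratio of two such numbers. Each call has unit cost, whatever its length. Algorithms may be randomized and adaptive, and may perform arbitrary measurable computations between calls.

## 4 Conditioning takes exponentially many model calls

### 4.1 A lower bound for every sampler

**Theorem 4.1.** (Proof in Apps. A.5 and A.6.) *There are absolute constants $c,\sigma_0>0$ with the following property. Let $N\ge3$, $d=N-2$ and $0<\sigma\le\sigma_0$. Let $M\ge1$ and $\alpha\in(0,1/2]$ satisfy $\alpha^M\le\sigma^d$. Then there are distinct sequences $\hat X_{1:N}$ of length $L=O(N\log(1/\sigma))$ and a random, finitely supported prior $\Pi$ such that:*

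*(a) Every clone gives each $\hat X_n$ a probability in $[\alpha/(eN),\alpha/N]$, and the last two of these probabilities do not depend on the clone. The remaining mass is on one other sequence, which is the clone's fittest. Call it $X^*$ for the true clone.*

*(b) Under either likelihood, with probability at least $0.99$, a family drawn from $\tilde p_M(\cdot|Y)$ contains $X^*$ and its predictive distribution is maximized at $X^*$.*

*(c) Suppose an algorithm is given $Y$ and the noiseless values $F_{1:N}$, and makes a total of at most*
$$Q_*=\frac1{\log^6(1/\sigma)}\left(\frac{c}{\sigma\log(1/\sigma)}\right)^{d}$$
*model calls and further noiseless fitness measurements. Then it outputs $X^*$ with probability at most $0.01$.*

The probabilities include the draw of $\Pi$, whose law the algorithm may know.

Given a family, one can output its first member that is not a measured sequence. So (b) and (c) imply that **every sampler making at most $Q_*$ calls has expected total variation error at least $0.98$** from $\tilde p_M$. The twisted SMC of [1] makes $O(PMLN)$ calls with $P$ particles, so it needs $\Omega(Q_*/(MLN))$ particles on this prior.

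Neither rare sequences nor large families are essential. With $\alpha=1/2$, each measured sequence has probability of order $1/N$, and $M=O(N\log(1/\sigma))$ suffices. With $\alpha=\sigma^d$, the theorem holds for every $M\ge1$.

### 4.2 Importance sampling attains the exponent

Importance sampling generates $J$ independent families and selects one with probability proportional to $\ell(Y|F^M)$. It makes $O(J(ML+N))$ calls.

**Proposition 4.2.** (Proof in App. A.7.) *Use the calibrated likelihood and any prior under which each $F_n$ lies in an interval of length $\Delta_n$. Set*
$$S=\min\left\{\prod_n\Big(1+\frac{\Delta_n}{\sigma\sqrt{2\pi}}\Big),\ \exp\Big(\sum_n\frac{\Delta_n^2}{4\sigma^2}\Big)\right\}.$$
*Averaged over $Y$, the total variation error of importance sampling from $\tilde p_M$ is at most*
$$\frac12\sqrt{\frac SJ}+\mathbb E\min\Big\{1,\frac{|F-F^M|}{2\sigma}\Big\},$$
*where $F^M$ comes from a family drawn from the clone with fitness $F$. If every $\theta(\hat X_n)\ge p_{\min}$, the second term is at most $\sqrt{N/M}/(4\sigma p_{\min})$.*

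On the prior of Theorem 4.1, $S\le\sigma^{-d}$ and the second term averages at most $0.01$ (App. A.7). So $O(\sigma^{-d})$ families suffice there, while $Q_*=\sigma^{-(1-o(1))d}$.

For a minimax statement, fix a large absolute constant $C_0$ and let $M=\lceil C_0N^3(1+\sigma^{-2})\rceil$. Consider all instances in which $L\le C_0N\log(2+1/\sigma)$, each $F_n$ lies in an interval of length one, and each $\theta(\hat X_n)\ge1/(2eN)$. Repeated measurements are allowed. Let $Q(N,\sigma)$ be the fewest calls with which one algorithm samples $\tilde p_M$, under the calibrated likelihood, to expected total variation error $0.1$ on all these instances.

**Corollary 4.3.** (Proof in App. A.7.) *As $N\to\infty$ and $\sigma\to0$, at any relative rate,*
$$\log Q(N,\sigma)=(1+o(1))\,N\log(1/\sigma).$$
*For every fixed $\sigma>0$ and all sufficiently large $N$, $\log Q(N,\sigma)$ is within absolute constant factors of $N\log(1+\sigma^{-2})$.*

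## 5 A prior that hides the fittest sequence

Each clone will have a *location*, which sets the fitness of the measured sequences, and a random *tag*, which is its fittest sequence. The lab reveals the location, and the algorithm must find the tag. Throughout, $\eta=10^{-4}$, $m=\lceil1/\sigma\rceil$ and $G=\{1,\dots,m\}^d$.

### 5.1 Sums of few exponentials cannot spike

A prompt of measured sequences weights location $x$ by $e^{k\cdot x}$. Such weights easily isolate a corner of the grid $G$, so we place extra clones near its boundary. Define
$$\rho(i)=\min(i,m+1-i),\qquad h=\sum_{i=1}^m\frac1{\rho(i)}\le2(1+\log m),$$
$$\nu(x)=\frac{1-\eta}{m^d}+\eta\prod_{j=1}^d\frac1{h\rho(x_j)},\qquad B=\frac{h^d}\eta .$$

**Proposition 5.1.** (Proof in App. A.1.) *If $f(x)=\sum_{i=1}^qc_ie^{k_i\cdot x}$ with $c_i\in\mathbb R$ and $k_i\in\mathbb R^d$, then $\max_Gf^2\le Bq\,\|f\|_{L^2(\nu)}^2$.*

### 5.2 Building the prior

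Let $K=(c_2/\sigma)^d$, where the small absolute constant $c_2$ is fixed in App. A.5. Let $D=\lceil\log_2(K/\eta)\rceil$ and $L=D+1$. For small $\sigma_0$ we have $K\ge100$, $D\ge14$ and $2^D\ge N$.

Choose distinct measured sequences beginning with $0$. For a tag $t\in\{0,1\}^D$ and a location $x\in G$, define
$$\bar F(x)=\Big(\frac{x_1}m,\dots,\frac{x_d}m,0,1\Big),\qquad \theta_{t,x}(\hat X_n)=\frac{\alpha}{eN}e^{\bar F_n(x)},$$
and put the remaining mass on the sequence $1t$. This gives Theorem 4.1(a). We take $X_0=\hat X_N$. Its probability is constant, so conditioning on it changes nothing.

Draw a Poisson process $\xi$ of points $z_i=(t_i,x_i)$, counted with multiplicity, and independent weights:
$$\text{intensity }\ \Lambda(t,x)=K2^{-D}\nu(x),\qquad w_i=1+g_i/D,\qquad g_i\sim\mathcal N(0,1).$$
The continuous weights keep a single exact answer from encoding the whole prior. Let $\mathcal E$ be the event that there are between $K/2$ and $2K$ points and that all weights lie in $[1/2,3/2]$. Then $\Pr(\mathcal E^c)\le4/K+2Ke^{-D^2/8}\le1/7$. We condition on $\mathcal E$ and set
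$$\Pi=\frac1W\sum_iw_i\delta_{\theta_{z_i}},\qquad W=\sum_iw_i .$$

The analysis uses the Mecke formula [18, Theorem 4.1]. For a Poisson process $\omega$ with finite intensity $\Gamma$ and measurable $H\ge0$, it states that
$$\mathbb E\sum_{y\in\omega}H(y,\omega)=\int\mathbb E\,H(y,\omega+\delta_y)\,\Gamma(dy).$$

In the *planted experiment* we do not condition on $\mathcal E$. We add to $\xi$ an independent point $z^*=(t^*,x^*)\sim\Lambda/K$, with an independent weight $w^*$ distributed as the others, and declare it the true clone. On $\mathcal E$, every point has prior probability at most $6/K$. The Mecke formula therefore gives, for every event $A$,
$$\Pr(A)\le7\Pr\nolimits_{\rm planted}(A\cap\mathcal E),\tag{2}$$
where $\mathcal E$ on the right refers to the configuration including $z^*$.

### 5.3 Hiding one clone from exact adaptive queries

Write $u\preceq t$ if $u$ is a prefix of $t$. A *query* consists of a prefix $u$ and any $k\in\mathbb R^d$. Its answer is
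$$\sum_iw_i\chi(z_i),\qquad \chi(t,x)=\mathbf 1\{u\preceq t\}\,e^{k\cdot x},$$
summed over all points, including any planted one. If $u$ is a full tag, the algorithm is also shown all points with that tag and their weights. App. A.6 simulates each model call with $O(N)$ queries.

**Proposition 5.2.** (Proof in Apps. A.2–A.4.) *In the planted experiment, suppose an algorithm is told $x^*$ and makes*
$$Q\le\frac{\eta^3K}{1440\,BD^6}$$
*queries. The probability that $|w^*|\le2$ and the algorithm queries the full tag $t^*$ is at most $3\eta$.*

The idea is that a combination of queries that is large at $z^*$ must be large at many other clones, whose random weights then mask $z^*$. The difficulty is that the algorithm could find those other clones and subtract them. They in turn stay hidden only if they are masked.

We break this circularity by monotonicity: inserting a clone can only increase the masking variance. Together with the Mecke formula, this bounds the probability that masking *first* fails at any given query. The failure probabilities then add over queries.

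## 6 Conclusion

Even with a perfect model and a target that identifies the best sequence, conditioning can be exponentially expensive. In the setting of Corollary 4.3, importance sampling already has the optimal exponent at low noise. A general efficiency guarantee for twisting must therefore use more than exchangeability and the identity between fitness and log-probability.

The result is a worst-case statement about black-box access. Our prior has exponentially many clones, and each clone has an isolated peak and gives most sequences probability zero. The constants are not tuned, and we make no numerical claim about the trained model of [1]. It remains open which properties of real antibody families explain the advantage of twisting observed there.

## Appendix A: Theoretical results

### A.1 Pointwise bound for exponential sums

**Proof of Proposition 5.1.** Fix $x\in G$. Let $r_j=\rho(x_j)$ and $U=\prod_j\{0,\dots,r_j-1\}$. For $a,b\in U$ the point $x+a-b$ lies in $G$. The matrix $H_{ab}=f(x+a-b)$ has rank at most $q$, so $(\operatorname{tr}H)^2\le q\|H\|_{\rm Frob}^2$.

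Its trace is $|U|f(x)$, and the difference $a-b=y$ occurs $\prod_j(r_j-|y_j|)$ times. Hence
$$f(x)^2\le q\sum_{y:\,|y_j|<r_j}f(x+y)^2\prod_j\frac{r_j-|y_j|}{r_j^2}.$$
Since $\rho$ is 1-Lipschitz,
$$\frac{r_j-|y_j|}{r_j^2}\le\frac1{r_j+|y_j|}\le\frac1{\rho(x_j+y_j)}.$$
The product is therefore at most $B\nu(x+y)$. ∎

### A.2 Exposing heavily queried tags

In Apps. A.2–A.4, $Q$ satisfies the bound in Proposition 5.2, and
$$\beta=60D,\qquad \varepsilon=\frac\eta{\sqrt D},\qquad \kappa=\frac{\varepsilon^2}{4\beta D^2},\qquad \lambda=\frac\kappa{(D+1)B},\qquad \delta=e^{-1/(8\varepsilon^2)}.$$
In particular $\beta\kappa\le1$, $\lambda\le1$ and $\delta\le e^{-4D}$.

We give the algorithm extra information. A referee keeps a set $\Omega$ of *hidden* tags, initially all of them, and calls the others *exposed*. For a prefix $u$:

- $\Omega_u$ is the set of hidden tags that begin with $u$, and $\mu(u)=K2^{-D}|\Omega_u|$;
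- $q(u)$ counts the queries so far whose prefix equals or extends $u$;
- $u^-$ is $u$ without its last letter, and the empty prefix is its own parent.

Each round begins with a query. While some $u$ satisfies $0<\mu(u)\le q(u^-)/\lambda$, the referee takes the first such $u$ in a fixed order and removes $\Omega_u$ from $\Omega$. The reply consists of the answer to the query and all points with exposed tags, with their weights.

**Lemma A.1.** *After at most $Q$ rounds, at most an $\eta$ fraction of the tags are exposed, and these include every tag queried in full. Moreover, every $f$ in the span of the query functions satisfies*
$$\max_{\Omega\times G}f^2\le\kappa\int_{\Omega\times G}f^2\,d\Lambda .$$

*Proof.* Each prefix triggers at most one removal. With the final counts, the exposed fraction is at most
$$\frac1{\lambda K}\sum_uq(u^-)\le\frac{(2D+1)Q}{\lambda K}\le\frac{1440\,BD^6Q}{\eta^2K}\le\eta .$$
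A tag $t$ queried in full has $\mu(t)\le1\le q(t^-)/\lambda$, so it is exposed.

For nonempty $\Omega_u$, let $f_u(x)$ be the average of $f(t,x)$ over $t\in\Omega_u$. Let $\nabla_u=f_u-f_{u^-}$, except that $\nabla_u=f_u$ for the empty prefix. These are martingale differences on the tree of prefixes, so
$$\int_{\Omega\times G}f^2\,d\Lambda=\sum_u\mu(u)\|\nabla_u\|_{L^2(\nu)}^2 .$$

A query not counted by $q(u^-)$ has a prefix indicator that is constant on $\Omega_{u^-}$, so it cancels in $\nabla_u$. Thus $\nabla_u$ is a sum of at most $q(u^-)$ exponentials. Also $q(u^-)<\lambda\mu(u)$, because the referee has stopped. For $t\in\Omega$, Cauchy–Schwarz and Proposition 5.1 give
$$f(t,x)^2=\Big(\sum_{u\preceq t}\nabla_u(x)\Big)^2\le(D+1)B\lambda\sum_{u\preceq t}\mu(u)\|\nabla_u\|^2_{L^2(\nu)}\le\kappa\int_{\Omega\times G}f^2\,d\Lambda .\qquad∎$$

Fix a deterministic algorithm that makes exactly $Q$ queries, and let $\Omega_j$ be the hidden set after round $j$. Restrict the first $j$ query functions to $\Omega_j\times G$ and take an orthonormal basis of their span in $L^2(\Lambda)$. Let $\psi_j(z)$ be the vector of basis values at $z$, and set $\psi_j(z)=0$ when the tag of $z$ is exposed. Its dimension is at most $Q$. By Lemma A.1 and orthonormality,
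$$|\psi_j(z)|^2\le\kappa,\qquad\int\psi_j\psi_j^\top d\Lambda=I.\tag{3}$$
Both $\Omega_j$ and $\psi_j$ are determined by the first $j-1$ replies. Define
$$\Sigma_j(\xi)=\sum_{z_i\in\xi}\psi_j(z_i)\psi_j(z_i)^\top .$$
Call round $j$ *good for $\xi$* if $\Sigma_j(\xi)-I/\beta$ is positive semidefinite. Round $0$, and any round of dimension zero, is good.

### A.3 Inserting one clone

Fix the points of $\xi$, leaving their weights random. Fix a further point $z=(t,x)$ and a weight $w$ with $|w|\le2$. *Game 0* runs the algorithm on $\xi$. *Game 1* runs it with $z$ added at weight $w$. Write $\mathbb E_0$ and $\mathbb E_1$ for the expectations over $g=(g_i)$.

**Lemma A.2.** *Let $\Psi\in[0,1]$ be a function of the first $n$ replies that vanishes unless $t\in\Omega_n$ and round $n$ is good for $\xi$. Then*
$$\mathbb E_1\Psi\ge e^{-1}(\mathbb E_0\Psi-\delta)\qquad\text{and}\qquad\mathbb E_1\Psi\ge\mathbb E_0\Psi-\varepsilon .$$

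*Proof.* While $t$ is hidden, the replies are equivalent to a finite sequence of scalar observations. After a known affine change, observation $s$ is $\langle b_s,g\rangle$ in game 0 and $\langle b_s,g\rangle+c_s$ in game 1. For an exposed weight, $b_s$ is a coordinate vector and $c_s=0$. For a query $\chi$, we have $b_s=(\chi(z_i))_i$ and $c_s=Dw\chi(z)$. The pair $(b_s,c_s)$ is the same function of the earlier observations in both games.

Stop before observation $s$ if $t$ has been exposed, or if the equations $\langle b_r,v\rangle=c_r$ for $r\le s$ have no solution with $|v|\le\varepsilon$.

When $\Psi\ne0$, no stop occurs in the first $n$ rounds. To see this, take
$$v_i=Dw\,\psi_n(z_i)^\top\Sigma_n(\xi)^{-1}\psi_n(z).$$
This vector vanishes at exposed points. Each query function so far is a linear function of $\psi_n$ on $\Omega_n\times G$, so $\sum_iv_i\chi(z_i)=Dw\chi(z)$. Finally,
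$$|v|^2=D^2w^2\,\psi_n(z)^\top\Sigma_n(\xi)^{-1}\psi_n(z)\le4D^2\beta\kappa=\varepsilon^2 .$$
It therefore suffices to compare the stopped sequences.

If step $s$ is reached and $v$ solves the first $s$ equations, then the first $s$ observations in game 1 are $\langle b_r,g+v\rangle$. So if $b_s$ lies in the span of the earlier $b_r$, its observation is the same combination of earlier observations in both games, and we discard it.

Otherwise, let $\hat b_s$ be the next Gram–Schmidt unit vector. The observation is equivalent to $o_s$, which equals $\langle\hat b_s,g\rangle$ in game 0 and $\langle\hat b_s,g\rangle+\tau_s$ in game 1. Here $\tau_s=\langle\hat b_s,v\rangle$ does not depend on the choice of solution $v$ and is determined by the past. By rotation invariance, the conditional law of $o_s$ is $\mathcal N(0,1)$ in game 0 and $\mathcal N(\tau_s,1)$ in game 1. Bessel's inequality gives $\sum_s\tau_s^2\le\varepsilon^2$ on every path.

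The log-likelihood ratio of game 1 to game 0 is $R=\sum_s(\tau_so_s-\tau_s^2/2)$. In game 0, the martingale $\sum_s\tau_so_s$ is sub-Gaussian with variance parameter $\varepsilon^2\le1$. Hence
$$\Pr\nolimits_0(R<-1)\le\Pr\nolimits_0\Big(\sum_s\tau_so_s<-\tfrac12\Big)\le\delta .$$
The first claim follows from $\mathbb E_1\Psi=\mathbb E_0[e^R\Psi]$. The second follows from Pinsker's inequality, since $-\mathbb E_0R\le\varepsilon^2/2$. ∎

### A.4 The clones keep hiding one another

**Lemma A.3.** *When the algorithm runs on the Poisson process $\xi$, with no planted point, round $Q$ is good with probability at least $1-\eta$.*

*Proof.* We first show that for a symmetric matrix $A$, a vector $\psi$ and $\gamma\ge0$,
$$\psi^\top e^{-\gamma(A+\psi\psi^\top)}\psi\ge e^{-\gamma|\psi|^2}\,\psi^\top e^{-\gamma A}\psi .\tag{4}$$
Let $H=\gamma(A+s\psi\psi^\top)$ and $a(s)=\psi^\top e^{-H}\psi$. Duhamel's formula gives
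$$a'(s)=-\gamma\int_0^1(\psi^\top e^{-rH}\psi)(\psi^\top e^{-(1-r)H}\psi)\,dr .$$
Hölder's inequality in an eigenbasis of $H$ gives $\psi^\top e^{-rH}\psi\le|\psi|^{2(1-r)}a(s)^r$. Thus $a'\ge-\gamma|\psi|^2a$, which proves (4).

Now fix $1\le j\le Q$. For $0\le\gamma\le\beta$, define
$$\Phi(\gamma)=\mathbb E\big[\mathbf 1\{\text{round }j-1\text{ is good}\}\operatorname{tr}e^{-\gamma\Sigma_j(\xi)}\big].$$
Then $\Phi(0)\le Q$, and
$$-\Phi'(\gamma)=\mathbb E\sum_{z_i\in\xi}\mathbf 1\{\text{round }j-1\text{ is good}\}\,\psi_j(z_i)^\top e^{-\gamma\Sigma_j(\xi)}\psi_j(z_i).$$
Differentiation under the expectation is valid because the sum is at most $\kappa$ times the number of points.

Apply the Mecke formula to the process of points and weights. The sum becomes an integral over an inserted pair $(z,w)$, with the algorithm running in game 1. Along that run, the matrix for the full configuration in round $n$ is $\Sigma_n(\xi)+\psi_n(z)\psi_n(z)^\top$. A round that is good for $\xi$ is therefore good for the full configuration. By (4) and $\beta\kappa\le1$, the integrand is at least $e^{-1}\Psi_z$, where
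$$\Psi_z=\mathbf 1\{\text{round }j-1\text{ is good for }\xi\}\;\psi_j(z)^\top e^{-\gamma\Sigma_j(\xi)}\psi_j(z).$$

Given the points of $\xi$, this is a function of the first $j-1$ replies with values in $[0,\kappa]$. It vanishes unless the tag of $z$ lies in $\Omega_j\subseteq\Omega_{j-1}$. So Lemma A.2 applies with $n=j-1$ whenever $|w|\le2$, an event of probability at least $1/2$. We obtain
$$-\Phi'(\gamma)\ge\frac1{2e^2}\int\big(\mathbb E_\xi\mathbb E_0\Psi_z-\delta\big)\,\Lambda(dz)=\frac{\Phi(\gamma)-K\delta}{2e^2}.$$
The equality uses (3) and the fact that the run in game 0 does not depend on $z$. Since $2e^2<15$, integrating gives $\Phi(\beta)\le K\delta+Qe^{-\beta/15}$.

If round $j$ is not good, then $\operatorname{tr}e^{-\beta\Sigma_j(\xi)}\ge e^{-1}$. So the probability that round $j-1$ is good and round $j$ is not is at most $e\Phi(\beta)$. Summing over $j$ and using $Q\le K\le2^D$ bounds the failure probability by
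$$eQ(K\delta+Qe^{-4D})\le2e\,(4e^{-4})^D\le\eta .\qquad∎$$

**Proof of Proposition 5.2.** Condition on $x^*$, on the algorithm's randomness, and on a value of $w^*$ with $|w^*|\le2$. Let $\Psi$ indicate that $t^*\in\Omega_Q$ and round $Q$ is good for $\xi$.

In game 0, the tag $t^*$ is uniform and independent of the run. By Lemmas A.1 and A.3, $\Psi$ has mean at least $1-2\eta$. Apply the second inequality of Lemma A.2 for each $\xi$ and $t^*$, and average. The mean of $\Psi$ in game 1 is at least $1-2\eta-\varepsilon\ge1-3\eta$. A tag that is still hidden has not been queried in full. ∎

### A.5 The approximate posterior finds the fittest sequence

**Proof of Theorem 4.1(b).** We work in the planted experiment. Subtracting $\log(\alpha/(eN))$ from all measurements and fitness values leaves both likelihoods unchanged. So we may take $Y=\bar F(x^*)+\sigma\zeta$. Every vector $F^M$ then ends in $(0,1)$, and we call such vectors *anchored*.

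*Upper bounds on the likelihood.* In the calibrated likelihood, drop the last two factors, which are common to all anchored vectors. In the marginal likelihood, these factors satisfy
$$\int_0^\infty\!\!\int_{\mathbb R}\varphi_\sigma(Y_{d+1}-C)\,\varphi_\sigma(Y_{d+2}-T-C)\,dC\,dT\le1 .$$
In both cases, every anchored $F'$ therefore has $\ell(Y|F')\le\sigma^{-d}$ and $\int\ell(Y|F')\,dY_{1:d}\le1$.

Suppose $x^*$ comes from the uniform component of $\nu$. The coordinates of $Y$ are then independent, and each of the first $d$ has density at most $1+1/(m\sigma\sqrt{2\pi})\le2$. Hence
$$\mathbb E\,\ell(Y|F')\le2^d\qquad\text{for every fixed anchored }F'.\tag{5}$$

*A lower bound at the truth.* If $|\zeta|^2\le N/\eta$, then for an absolute constant $c_1\in(0,1)$,
$$\ell(Y|\bar F(x^*))\ge(c_1/\sigma)^d .\tag{6}$$
For the calibrated likelihood this follows directly from $N\le3d$. For the marginal likelihood, restrict the integral to $|C|\le\sigma$ and $|T+C-1|\le\sigma$. This region has area $4\sigma^2$. On it, $T>0$ and $|Ts+C-s|\le\sigma$ for all $s\in[0,1]$. The integral is thus at least $4\sigma^2(2\pi\sigma^2)^{-N/2}e^{-|\zeta|^2-N}$, which gives (6).

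*Comparing families.* Discard three events, each of probability at most $\eta$: that $x^*$ comes from the nonuniform component of $\nu$, that another point has tag $t^*$, and that $|\zeta|^2>N/\eta$. Give each family the unnormalized mass $Wp(X_{1:M})\ell(Y|F^M)$. On $\mathcal E$ we have $W\le3K$, and the families of positive probability fall into three classes.

1. Families containing $1t^*$ have predictive distribution exactly $\theta_{z^*}$. By (6), their total mass is at least $w^*(1-\alpha^M)(c_1/\sigma)^d\ge\frac14(c_1/\sigma)^d$.
2. Families containing no tag have total mass at most $W\alpha^M\sigma^{-d}\le3K$.
3. For families containing another tag, neither $Wp(X_{1:M})$ nor $F^M$ depends on $(x^*,\zeta)$. The event $\mathcal E$ does not depend on them either. By (5) and Markov's inequality, their total mass is at most $3K2^d/\eta$ outside a further event of probability at most $\eta$.

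Set $c_2=c_1\eta^2/48$, so that $K2^d\le(\eta^2/24)(c_1/\sigma)^d$. Classes 2 and 3 then have at most $\eta$ times the mass of class 1. The planted probability that $\mathcal E$ holds and the conclusion fails is at most $5\eta$. By (2), the true failure probability is at most $35\eta<0.01$. ∎

### A.6 From model calls to queries

**Proof of Theorem 4.1(c).** We simulate the algorithm using $x^*$ and queries. The values $F_{1:N}$ and $Y$ can be generated from $x^*$. One query, with the empty prefix and $k=0$, returns $W$. A model call (1) falls into one of three cases.

- If the list contains a sequence $1t$, we query the full tag $t$. This shows every point that contributes to (1).
- If the list contains a sequence that is neither measured nor of the form $1t$, the answer is zero.
- Otherwise $\theta_{t,x}(X_1)\cdots\theta_{t,x}(X_r)$ is a known constant times $e^{k\cdot x}$ for a known $k$. Moreover,
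$$\theta_{t,x}([u])=\sum_{n:\,\hat X_n\in[u]}\theta_{t,x}(\hat X_n)+\mathbf 1\{1t\in[u]\}\Big(1-\sum_n\theta_{t,x}(\hat X_n)\Big).$$
The call is therefore a linear combination of at most $2N+1$ query answers, divided by $W$.

If the algorithm measures $1t$ in the lab, we query the full tag $t$ and report fitness $-\infty$. The fitness of every sequence beginning with $0$ is known from $x^*$. If the algorithm outputs $1t$, we again query $t$. Outside $\mathcal E$, and after $t^*$ has been queried, we extend the simulation arbitrarily within the same budget.

On $\mathcal E$, the simulation is faithful until $t^*$ is queried in full. So if the algorithm outputs $X^*$, the simulation queries $t^*$. It makes at most $(2N+1)Q_*+2\le4NQ_*$ queries, provided $Q_*\ge1$.

For small $\sigma_0$ we have $h\le3\log(1/\sigma)$ and $D=O(d\log(1/\sigma))$. The budget of Proposition 5.2, divided by $4N$, is then at least
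$$\frac{c_3}{d^7\log^6(1/\sigma)}\left(\frac{c_2}{3\sigma\log(1/\sigma)}\right)^d$$
for an absolute $c_3\in(0,1)$. This is at least $Q_*$ when $c=c_2c_3/(3\cdot2^7)$. Shrinking $\sigma_0$ ensures $Q_*\ge\sigma^{-d/2}\ge1$ for all $d\ge1$. By Proposition 5.2 and (2), the success probability is at most $21\eta<0.01$. ∎

### A.7 Importance sampling and the minimax exponent

**Proof of Proposition 4.2.** The vector $F^M$ lies in the same box as $F$. For a family $Z$, write $\ell_Z(y)=\ell(y|F^M)$, and let $\bar\ell=\mathbb E\ell_Z$.

First suppose $Y$ has density $\bar\ell$. Draw independent families $Z_1,\dots,Z_J$, choose an index uniformly, and generate $Y$ from the likelihood of that family. Given $Y$ and the families, the index has exactly the law used by importance sampling. In this experiment the selected family thus has conditional law $\tilde p_M(\cdot|Y)$.

In the actual algorithm, $Y$ is independent of the families. The total variation distance between the two experiments is
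$$\frac12\int\mathbb E\Big|\frac1J\sum_j\ell_{Z_j}(y)-\bar\ell(y)\Big|\,dy\le\frac1{2\sqrt J}\int\sqrt{\mathbb E\,\ell_Z(y)^2}\,dy\le\frac1{2\sqrt J}\Big(\mathbb E\int\frac{\ell_Z^2}{\pi}\Big)^{1/2}$$
for any positive density $\pi$. Taking $\pi(y)$ proportional to the maximum of $\ell(y|F)$ over the box gives the first expression in $S$. Taking $\pi$ to be the Gaussian with covariance $\sigma^2I$ at the center of the box gives the second. Since $Y$ has the same marginal law in both experiments, this bounds the expected conditional error.

Replacing $\bar\ell$ by the true law of $Y$ changes the expected error by at most the total variation distance between these two laws. By convexity, that distance is at most $\mathbb E\min\{1,|F-F^M|/(2\sigma)\}$.

Finally, the posterior mean of $\theta(\hat X_n)$ has mean squared error at most that of the sample frequency, which is at most $1/(4M)$. The logarithm is $1/p_{\min}$-Lipschitz on $[p_{\min},1]$, so $\mathbb E|F-F^M|^2\le N/(4Mp_{\min}^2)$. ∎

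On the prior of Section 5.2, $F^M=F$ unless the family contains no tag or its tag is shared with another clone. By (2), this has probability at most $\alpha^M+7\eta\le0.01$ for small $\sigma_0$, as stated in Section 4.2.

**Proof of Corollary 4.3.** For the upper bound, take $J=\lceil100S\rceil$ in Proposition 4.2. Both error terms are at most $0.05$ when $C_0$ is large. Hence
$$\log Q(N,\sigma)\le N\min\Big\{\log\Big(1+\frac1{\sigma\sqrt{2\pi}}\Big),\frac1{4\sigma^2}\Big\}+O\big(\log N+\log(2+1/\sigma)\big).$$

For $\sigma\le\sigma_0$, the priors of Theorem 4.1 with $\alpha=1/2$ belong to the class, and $2^{-M}\le\sigma^d$. So $Q(N,\sigma)\ge Q_*$. This proves the first claim. Since $Q_*\ge\sigma^{-d/2}$, it also proves the second for $\sigma\le\sigma_0$.

For $\sigma>\sigma_0$, let $r=\lceil(\sigma/\sigma_0)^2\rceil$ and $d=\lfloor(N-2)/r\rfloor$. Use the construction with $d+2$ sequences, $\alpha=1/2$ and noise $\sigma/\sqrt r\in[\sigma_0/\sqrt2,\sigma_0]$. Measure each of the first $d$ sequences $r$ times. Spend the remaining measurements on the last two sequences, whose fitness is constant.

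The calibrated likelihood is then proportional to that of the averaged measurements, so part (b) of Theorem 4.1 applies. Part (c) applies as well, since the individual measurements can be simulated from the noiseless values. For large $N$ this gives $\log Q(N,\sigma)=\Omega(d)=\Omega(N/\sigma^2)$. In this range, $\sigma^{-2}$ and $\log(1+\sigma^{-2})$ are within absolute constant factors. ∎
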